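\documentclass[aps,twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage[T1]{fontenc}

\newcommand{\unity}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\her}{\mathfrak{her}}
\newcommand{\fw}{\mathfrak{w}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Pcp}{\mathbf{P}^{\rm cp}}
\newcommand{\rL}{{\rm L}}
\newcommand{\e}{{\rm e}}
\newcommand{\ri}{{\rm i}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

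\title{The Lie Wedge of Markovian Quantum Channels in Finite Dimensions:\\
A Proof by One Projection, One Curve, and One Distance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
\noindent
For a quantum system with finitely many levels, the Kossakowski-Lindblad
generators form the Lie wedge of the identity component of the invertible
channels. This wedge is global, and the Lie semigroup it generates is the
closure, among invertible maps, of the time dependent Markovian channels.
We reprove this theorem of Dirr, Helmke, Kurniawan and
Schulte-Herbr{\"u}ggen from the Kraus representation and elementary calculus.
(i)~An orthogonal projection shows that the cone of generators is closed,
(ii)~a rational curve of channels shows that each generator is a tangent
vector, and (iii)~a monotone distance function integrates constant and time
dependent generators alike. No product formula and no result of
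Lie-semigroup theory is used. As a complement, we obtain a short proof of
the Wolf-Cirac theorem that infinitesimal divisible channels are limits of
products of Markovian ones.
\end{abstract}
\maketitle

\section{Introduction}

Steering a quantum system under relaxation raises two questions: in which
directions can its propagator move, and which maps arise by following these
directions? For a closed system the answers are a Lie algebra and a Lie
group. Relaxation cannot be undone, so for an open system one expects a cone
and a semigroup.

The generators of completely positive trace-preserving dynamics were
determined in 1976 by Gorini, Kossakowski and Sudarshan \cite{GKS} and by
Lindblad \cite{Lind}. Dirr, Helmke, Kurniawan and Schulte-Herbr{\"u}ggen
\cite{DHKS} placed them in the theory of Lie semigroups \cite{HHL} and related
them to the divisibility of channels \cite{WC}. The main result of
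\cite{DHKS}, stated there as Theorems~III.2 and~III.3 and Corollary~III.1,
says that in finite dimensions
(i)~these generators form the Lie wedge of the identity component of the
invertible channels,
(ii)~this wedge is global, and
(iii)~the Lie semigroup it generates is the closure, among invertible maps,
of the time dependent Markovian channels.
The argument there imports the generation theorem of \cite{GKS,Lind} together
with Propositions~IV.1.21 and~V.1.14 of \cite{HHL}.

The generation theorem has since been rederived several times.
Self-contained accounts are given in \cite{Ziemke,Kimura}, and Kuramochi
\cite{Kura} obtains it from order estimates for Kraus operators. The shortest
route known to us compresses the Choi matrix of a generator and then rebuilds
the remaining terms from the border of that matrix \cite{WECC,Wolf}; for the
converse it takes a limit of products. Lammert \cite{Lammert} uses the Choi
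picture to determine the tangent cone of the completely positive maps, and
also treats time dependent generators.

Here we prove (i)--(iii), including the generation theorem, from three lemmas
of a few lines each. Two of them come from the same binomial formula, and
they identify the tangent cone without any exponential or differential
equation. The third takes the place of all product limits and of the general
theory of Lie semigroups. The lemmas have close antecedents, which are
credited in the notes ending Sec.~\ref{sec:dev}. What we offer is a shorter
proof of a known theorem.

\section*{Starting Point}

Fix $N\geq1$. Let $\her(N)$ be the Hermitian $N\times N$ matrices and $\cE$
the real algebra of linear operators on $\her(N)$. Where necessary, these
operators are extended complex-linearly to $\mathbb C^{N\times N}$. For
$A,K\in\mathbb C^{N\times N}$ put
\begin{equation*}
\Ad_A(\rho):=A\rho A^\dagger,\qquad
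\delta_K(\rho):=K\rho+\rho K^\dagger .
\end{equation*}
The maps $\delta_K$ form a real subspace $\fd\subset\cE$, which contains
$\id=\delta_{\unity/2}$. Multiplying out gives, for $a\in\mathbb C$ and
$V\in\mathbb C^{N\times N}$,
\begin{equation}\label{eq:binom}
\Ad_{a\unity+V}=|a|^2\,\id+\delta_{\bar aV}+\Ad_V .
\end{equation}
With $V$ traceless, this formula will show that tangent vectors to the
channels are Kossakowski-Lindblad generators. With $a=1$, it will show the
converse.

\section{Fundamentals of Channel Semigroups and Their Reachable Sets}

\subsection{Channels}

A map $T\in\cE$ is \emph{completely positive} if $T\otimes\id_m$ preserves
positive semidefiniteness for every $m$. By definition, these maps form a
closed convex cone $\bC$ that is stable under composition.

We use the \emph{Kraus representation} \cite{Kraus,Choi}: $\bC$ consists of
the finite sums $\sum_k\Ad_{A_k}$. Choi's argument is as follows. Such sums
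are clearly completely positive. Conversely, for $T\in\bC$ the matrix
$J(T):=\sum_{ij}T(e_ie_j^\dagger)\otimes e_ie_j^\dagger$ is positive
semidefinite, hence a sum of terms $vv^\dagger$. Writing
$v=\sum_iAe_i\otimes e_i$ gives $vv^\dagger=J(\Ad_A)$, and $J$ is injective.

The trace-preserving elements of $\bC$ are the \emph{channels}. They form a
closed semigroup $\bQ\subset\cE$. Let $\bG:=GL(\her(N))$ and
$\Pcp:=\bQ\cap\bG$, and let $\Pcp_0$ be the connected component of $\id$ in
$\Pcp$. It is a subsemigroup of $\bG$ and is closed in $\bG$.

We give $\cE$ the operator norm induced by the trace norm on $\her(N)$.
Splitting $\rho$ into its positive and negative parts shows that
$\|T\|\leq1$ for every channel $T$.

\subsection{Tangent Cones and Lie Subsemigroups}

The terminology is that of \cite{DHKS}. Semigroups always contain $\id$. The
\emph{tangent cone} $\rL(\bS)$ of a semigroup $\bS\subset\cE$ is the set of
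derivatives $\dot\gamma(0)$ of smooth curves $\gamma:[0,\infty)\to\bS$ with
$\gamma(0)=\id$. A curve on $[0,\varepsilon)$ suffices, since one may
substitute $\varepsilon\tanh(t/\varepsilon)$ for $t$.

A \emph{Lie wedge} is a closed convex cone $\mathfrak v\subset\cE$ with
$\e^{E}\mathfrak v\,\e^{-E}=\mathfrak v$ whenever $\pm E\in\mathfrak v$. A
closed subsemigroup $\bS$ of $\bG$ is a \emph{Lie subsemigroup} if the finite
products of elements of $\exp\rL(\bS)$ are dense in it. A Lie wedge is
\emph{global} if it is the tangent cone of a Lie subsemigroup.

\subsection{Reachable Sets}

For integrable $L:[0,\tau]\to\cE$, the linear equation
\begin{equation}\label{eq:ode}
\dot X(t)=L(t)X(t),\qquad X(0)=\id,
\end{equation}
understood almost everywhere, has a unique absolutely continuous solution,
and this solution takes values in $\bG$.

\begin{lemma}\label{lem:dist}
Let $\bS\subset\bQ$ be a semigroup. If $L(t)\in\rL(\bS)$ for almost all $t$,
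then the solution of Eqn.~\eqref{eq:ode} stays in the closure of $\bS$.
\end{lemma}

{\bf Proof.}
The distance $d(Y):=\inf_{S\in\bS}\|Y-S\|$ is $1$-Lipschitz. Moreover,
\begin{equation}\label{eq:mono}
d(RY)\leq d(Y)\qquad(R\in\bS,\ Y\in\cE),
\end{equation}
because $R\bS\subset\bS$ and $\|R\|\leq1$. For almost every $t$, a curve
$\gamma$ in $\bS$ with tangent $L(t)$ satisfies
$X(t+h)=\gamma(h)X(t)+o(h)$ as $h\downarrow0$. Hence
\begin{equation*}
d\big(X(t+h)\big)\leq d\big(X(t)\big)+o(h).
\end{equation*}
So the absolutely continuous function $d\circ X\geq0$ is non-increasing. It
starts at $0$ and therefore vanishes.
\hfill$\blacksquare$

\section{Developments for Markovian Quantum Channels}\label{sec:dev}

\subsection{Kossakowski-Lindblad Generators as Tangent Vectors}

Let $\fw$ be the set of \emph{Kossakowski-Lindblad generators}
\begin{equation*}
L(\rho)=-\ri[H,\rho]+\sum_k\Big(V_k\rho V_k^\dagger
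-\tfrac12\{V_k^\dagger V_k,\rho\}\Big),
\end{equation*}
with $H$ Hermitian and finitely many arbitrary $V_k\in\mathbb C^{N\times N}$.
(Our $L$ is $-\mathcal L$ in \cite{DHKS}.) A map
$L=\delta_K+\sum_k\Ad_{V_k}$ satisfies $\tr\circ L=0$ exactly when
\begin{equation}\label{eq:K}
K+K^\dagger+\sum_kV_k^\dagger V_k=0,
\end{equation}
that is, when $K=-\ri H-\frac12\sum_kV_k^\dagger V_k$ with $H$ Hermitian.
Thus
\begin{equation}\label{eq:w}
\fw=\{L\in\fd+\bC\;|\;\tr\circ L=0\}.
\end{equation}
In particular, $\fw$ is a convex cone. It contains $T-\id$ for every channel
$T$, since $-\id\in\fd$. So the difference quotients of a curve of channels
lie in $\fw$, and the only issue is whether their limit does.

We write $\Tr$ for the trace of an operator on matrices, and recall that
$\rho\mapsto A\rho B$ has trace $\tr A\,\tr B$. The space $\cE$ carries the
Hilbert-Schmidt scalar product $\langle S,T\rangle:=\Tr(S^*T)$.

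\begin{lemma}\label{lem:closed}
The cone $\fw$ is closed.
\end{lemma}

{\bf Proof.}
Let $\Pi$ be the orthogonal projection of $\cE$ with kernel $\fd$. If $V$ is
traceless, then $\Ad_V\perp\fd$, because $\delta_K^*=\delta_{K^\dagger}$ gives
\begin{equation*}
\langle\delta_K,\Ad_V\rangle
=\tr(K^\dagger V)\tr V^\dagger+\tr V\,\tr(V^\dagger K)=0 .
\end{equation*}
Any matrix is $A=a\unity+V$ with $V$ traceless, and then
$\Pi\Ad_A=\Ad_V$ by Eqn.~\eqref{eq:binom}. Hence $\Pi\bC\subset\bC$, and so
\begin{equation*}
\fd+\bC=\Pi^{-1}(\bC).
\end{equation*}
This set is closed, and Eqn.~\eqref{eq:w} gives the claim.
\hfill$\blacksquare$

\begin{lemma}\label{lem:curve}
Let $L=\delta_K+\Phi\in\fw$ with $\Phi\in\bC$. For small $t\geq0$,
\begin{equation}\label{eq:curve}
\gamma(t):=\id+t\,L\circ\Ad_{(\unity-tK)^{-1}}
\end{equation}
is a smooth curve in $\Pcp_0$ with $\gamma(0)=\id$ and $\dot\gamma(0)=L$.
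\end{lemma}

{\bf Proof.}
The map $\gamma(t)$ preserves the trace because $\tr\circ L=0$. By
Eqn.~\eqref{eq:binom},
\begin{equation*}
\gamma(t)\circ\Ad_{\unity-tK}=\Ad_{\unity-tK}+tL
=\id+t\,\Phi+t^2\Ad_K\in\bC .
\end{equation*}
Composing with $\Ad_{(\unity-tK)^{-1}}$ gives $\gamma(t)\in\bC$. Smoothness and
the initial data are read off Eqn.~\eqref{eq:curve}. For small $t$, the curve
consists of invertible maps and is connected to $\id$.
\hfill$\blacksquare$

\begin{theorem}{\bf\cite{GKS,Lind,DHKS}}\label{thm:cone}
For every finite $N$, the tangent cone at the identity is the set of
Kossakowski-Lindblad generators:
\begin{equation*}
\rL(\Pcp_0)=\rL(\bQ)=\fw .
\end{equation*}
\end{theorem}

{\bf Proof.}
Lemma~\ref{lem:curve} gives $\fw\subset\rL(\Pcp_0)\subset\rL(\bQ)$. If $\gamma$
is a curve in $\bQ$ starting at $\id$, then $(\gamma(t)-\id)/t\in\fw$ for all
$t>0$. So $\dot\gamma(0)\in\fw$ by Lemma~\ref{lem:closed}.
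\hfill$\blacksquare$

\subsection{Globality and Time Dependent Master Equations}

Let $\bT$ be the closure in $\bG$ of the semigroup generated by $\exp\fw$.
Call a map \emph{time dependent Markovian} if it is the endpoint $X(\tau)$ of a
solution of Eqn.~\eqref{eq:ode} with integrable $L:[0,\tau]\to\fw$.

\begin{theorem}{\bf\cite{GKS,Lind,DHKS}}\label{thm:global}
For every finite $N$ the following statements hold.
\begin{enumerate}
\item[(a)] An operator $L\in\cE$ lies in $\fw$ if and only if $\e^{tL}$ is a
channel for all $t\geq0$.
\item[(b)] $\bT$ is a Lie subsemigroup contained in $\Pcp_0$, and
$\rL(\bT)=\fw$. The cone $\fw$ is a global Lie wedge.
\item[(c)] The time dependent Markovian maps are channels, and their closure
in $\bG$ is $\bT$.
\end{enumerate}
\end{theorem}

{\bf Proof.}
(a) For $L\in\fw=\rL(\bQ)$, apply Lemma~\ref{lem:dist} to $\bS=\bQ$ and the
constant function $L$. The converse is contained in Theorem~\ref{thm:cone}.

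(b) For $L\in\fw$, part (a) shows that $t\mapsto\e^{tL}$ is a curve in $\Pcp$
starting at $\id$, hence a curve in $\Pcp_0$. Thus $\bT\subset\Pcp_0$ and
\begin{equation*}
\fw\subset\rL(\bT)\subset\rL(\Pcp_0)=\fw .
\end{equation*}
So $\bT$ is a Lie subsemigroup by its definition. If $\pm E$ and $L$ lie in
$\fw$, then $\e^{\pm E}\e^{tL}\e^{\mp E}$ is a curve in $\bT$, so
$\e^{\pm E}L\,\e^{\mp E}\in\fw$. Together with Lemma~\ref{lem:closed}, this
makes $\fw$ a Lie wedge. It is global because it equals $\rL(\bT)$.

(c) Lemma~\ref{lem:dist} with $\bS=\bT$ shows that every time dependent
Markovian map lies in the closure of $\bT$. Being invertible, it lies in
$\bT$. Conversely, a product $\e^{L_r}\cdots\e^{L_1}$ with $L_j\in\fw$ equals
$X(r)$ for the function $L(t):=L_j$ on $[j-1,j)$.
\hfill$\blacksquare$

\medskip

This completes the proof of the main theorem of \cite{DHKS}.

\begin{remark}
Part (c) does not depend on the regularity required of $L(t)$. Piecewise
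constant functions were enough in the proof. To use smooth ones, multiply
each $L_j$ by a non-negative bump function of integral one supported in
$(j-1,j)$.
\end{remark}

\subsection{A Complement on Infinitesimal Divisibility}

A channel is \emph{infinitesimal divisible} if, for each $\varepsilon>0$, it is
a finite product of channels $S_j$ with $\|S_j-\id\|\leq\varepsilon$. In
\cite{DHKS}, the semigroup $\bT$ is linked to this notion by quoting
Theorem~16 of \cite{WC}. The link was not needed above, but it follows quickly
with the same tools.

\begin{proposition}{\bf\cite{WC}}
For every finite $N$, the infinitesimal divisible channels form a dense subset
of $\bT$.
\end{proposition}

{\bf Proof.}
Products of elements of $\exp\fw$ are infinitesimal divisible, since
$\e^L=(\e^{L/n})^n$. It remains to show that each infinitesimal divisible
channel lies in $\bT$.

Let $\bU\subset\bT$ be the compact group of maps $\Ad_U$ with $U$ unitary. By
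Eqn.~\eqref{eq:binom}, any $L\in\fw$ can be written as
$\delta_K+\sum_k\Ad_{V_k}$ with traceless $V_k$. Then Eqn.~\eqref{eq:K} gives
\begin{equation*}
\Tr L=N\tr(K+K^\dagger)=-N\sum_k\tr V_k^\dagger V_k .
\end{equation*}
So either $\Tr L<0$, or $K$ is skew-Hermitian and
$\e^{tL}=\Ad_{\exp(tK)}\in\bU$ for all $t$.

Let $d$ be the distance to $\bT$, put $\ell(S):=-\log|\det S|$, and fix
$\eta>0$. We claim that
\begin{equation}\label{eq:budget}
d(S)\leq\eta\,\ell(S)
\end{equation}
for all channels $S$ sufficiently close to $\id$. Otherwise there are
invertible channels $S_n\to\id$ violating it. Left multiplication by an element
of $\bU$ is an isometry that changes neither $\ell$ nor, by
Eqn.~\eqref{eq:mono}, $d$. We may therefore assume that $\id$ is a point of
$\bU$ nearest to $S_n$. The numbers $h_n:=\|S_n-\id\|$ still tend to $0$, and
they are positive because $\id$ satisfies \eqref{eq:budget}. Along a
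subsequence, $(S_n-\id)/h_n$ converges to some $L$, and $L\in\fw$ by
Lemma~\ref{lem:closed}. Thus
\begin{equation*}
\|S_n-\e^{h_nL}\|=o(h_n),
\end{equation*}
whence $d(S_n)=o(h_n)$. Since $S_n$ has distance $h_n$ from $\bU$, we also get
$\e^{h_nL}\notin\bU$ for large $n$. So $\Tr L<0$ and
$\ell(S_n)=h_n|\Tr L|+o(h_n)$. Then \eqref{eq:budget} holds for large $n$, a
contradiction.

Now let $T$ be infinitesimal divisible. Write $T=S_1\cdots S_r$ with invertible
channels $S_j$ obeying \eqref{eq:budget}. Channels have norm at most one, so
$d$ is subadditive on their products, while $\ell$ is additive. Hence
$d(T)\leq\eta\,\ell(T)$. As $\eta$ was arbitrary and $T$ is invertible,
$T\in\bT$.
\hfill$\blacksquare$

\medskip

{\em Further Notes and References.} ---
Splitting Kraus operators into scalar and traceless parts is a standard
device; see \cite{Kura} and Lemma~1 of \cite{WC}. The orthogonality properties
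of the resulting decomposition of a generator are studied by vom~Ende
\cite{vE}, who takes the generation theorem as given. Closedness of the cone
and linear choices of $(K,\Phi)$ appear in \cite{Lammert}. In the Choi
picture, $\Pi$ is the compression used in \cite{WECC,Wolf}, and it extracts
the Kossakowski matrix of \cite{GKS}. The saving in Lemma~\ref{lem:closed} is
therefore one of calculation. Since $\Pi$ is defined by its kernel,
$L-\Pi L$ has the form $\delta_K$ automatically, and $K$ never has to be
found.

Exact channels agreeing with $\id+tL$ to first order are known, normalised by
operator square roots \cite{Kura,RRS} or built from a resolvent
(Lemma~2.1 of \cite{CGWZ}). The curve \eqref{eq:curve} is a variant of the
latter. It is arranged so that trace preservation is visible and complete
positivity is a single line.

Lemma~\ref{lem:dist} is an instance of the invariance principle of Nagumo
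\cite{Nagumo} and Brezis \cite{Brezis}, which is also basic to \cite{HHL}. It
becomes so short because we apply it to a semigroup of contractions, where
Eqn.~\eqref{eq:mono} removes the need for a Gronwall estimate.

The trace formula, the removal of a unitary factor and the use of the
determinant in the last proof are due to Wolf and Cirac \cite{WC}. Our
compactness argument avoids their explicit determinant bounds, at the price of
giving no rate of approximation.

\section*{CONCLUSIONS}

In finite dimensions, the Lie-wedge theorem for Markovian channels rests on
three facts. The orthogonal projection along $\fd$ preserves complete
positivity. Every Kossakowski-Lindblad generator is tangent to the rational
curve \eqref{eq:curve} of channels. The distance to a semigroup of channels
cannot increase along a flow driven by its tangent vectors.

The first two facts determine the tangent cone. The third, applied to $\bQ$
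and then to $\bT$, gives the generation theorem, globality and the description
by time dependent master equations. The further results of \cite{DHKS} on Lie
semialgebras and controllability have not been addressed here.

\end{document}
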